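\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bbm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbbm{1}}
\allowdisplaybreaks

\title{Optimal Inference for the Running Treatment Effect\\ in Adaptive Experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how narrow a valid confidence interval can be when the experimenter also chooses the assignment policy. The target is the \emph{running average treatment effect}, the mean effect among the subjects enrolled so far. Outcomes are bounded and covariates are arbitrary. For every distribution, the smallest expected width over all adaptive designs and all valid intervals is, up to universal constants,
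\[
\sqrt{\gamma L/T}+(\bar v L^2/T^2)^{1/3}+L/T .
\]
Here $T$ is the sample size, $L=\log(1/\alpha)$, and $\gamma$ and $\bar v$ are the expected geometric mean and the expected sum of the two conditional outcome variances. In particular, if one potential outcome of each subject is predictable and the other is not, the optimal rate is $T^{-2/3}$. We give a closed-form confidence sequence and a data-driven rule for truncating propensity scores that attain this width at all times, up to an iterated logarithm. With finitely many strata they need no knowledge of the distribution. Finally, we determine the optimal time-uniform rate for every distribution. In the predictable case the optimal radius is $(2\kappa L\log\log T/T^2)^{1/3}$, with an explicit and sharp constant $\kappa$.
\end{abstract}

\section{Introduction}

An analyst running a sequential experiment makes two choices: how to assign treatments, and how to report uncertainty. If the sample size $T$ is set beforehand, it is enough to report a confidence interval (CI) that covers the target at time $T$ with probability $1-\alpha$. If the data decide when to stop, the analyst needs a \emph{confidence sequence} (CS), which covers at all times simultaneously with that probability. The two choices interact, since the policy determines which outcomes remain unobserved.

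\citet{cook2024} study them together. They pair CSs with a policy that estimates the Neyman allocation and truncates propensity scores to $[1/k_t,1-1/k_t]$. In their simulations, heavy truncation gives narrower intervals early and wider intervals late. They leave open how to choose a policy for inference at finite times, and suggest optimizing a lower bound on the width, such as that of \citet{shekhar2023}.

For the population average treatment effect (ATE), the asymptotic gain from design is limited: a fair coin comes within a factor of two of the best variance. We solve the problem for the second estimand that \citet[Remark 1]{cook2024} consider, the running average $\bar\theta_T$ of the individual effects. This is also the standard target of design-based inference. For this estimand the design can change the rate of convergence, and truncation enters the leading term of the width.

As an example, suppose that a sponsor has a model that predicts each patient's untreated outcome exactly, but that a regulator will not take this on trust. Variance calculations say to treat everybody. Validity requires some controls, and a rough calculation suggests how many. With $n$ controls, the model could fail on a fraction $1/n$ of the patients without being caught. The $n$ missing treated outcomes add an error of order $\sqrt n/T$. These balance at $n\approx T^{2/3}$, for a width of $T^{-2/3}$. We prove that this width is attainable and that no adaptive design or method of analysis improves on it.

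Efficiency bounds for the ATE under adaptive designs are due to \citet{hahn2011}, \citet{armstrong2022} and \citet{li2026}. CSs for $\bar\theta_T$ under a given design were developed by \citet{howard2021} and \citet{ham2023}. Their variance terms contain the squared inverse-probability-weighted residuals, so their widths do not fall below order $T^{-1/2}$ under any design once either arm is noisy. \citet{lindon2026} give asymptotic CSs and note that bounding the arms separately helps when their variances are unbalanced. \citet{sandoval2026} obtain the optimal worst-case dependence of a nonasymptotic CI on a fixed propensity score, and \citet{lizhao2026} develop design-based central limit theory for adaptive experiments.

A separate literature learns the Neyman allocation and measures success by the variance of an estimator \citep{kato2020,dai2023,noarov2025,neopane2025}. Cube roots appear in bounds on the cost of learning a sampling distribution \citep{carpentier2011,borsos2018}. The cube root here has a different source. It is a cost of validity, and it is paid even by a procedure tuned to the true distribution. To our knowledge, the optimal finite-sample width over all designs was not previously known.

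Our contributions are the following.
\begin{itemize}
\item \textbf{Optimal width.} We characterize the best CI over all designs, for every distribution and up to universal constants (Theorem~\ref{thm:main}).
\item \textbf{Methods.} We give a CS that is valid for every bounded sequence of potential outcomes (Theorem~\ref{thm:cs}), a truncation rule that requires no convergence rates (Theorem~\ref{thm:trunc}), and a design that learns the allocation (Theorem~\ref{thm:learn}).
\item \textbf{Time-uniform limits.} We show that there are exactly three optimal rates for CSs, and find the sharp constant for the new one (Theorem~\ref{thm:sharp}).
\end{itemize}

\section{Problem Setting and Fixed-Time Inference}

\subsection{Experimental Process}

Subject $t$ has a covariate $X_t$ in a standard Borel space $\mathcal X$ and potential outcomes $Y_t(0),Y_t(1)\in[0,1]$. After seeing $X_t$, the experimenter draws $A_t=a$ with probability $\pi_t(a)$ and observes $Y_t=Y_t(A_t)$. The probability $\pi_t(a)$ may be any function of $X_t$ and the history $\Omega_{t-1}=(X_s,A_s,Y_s)_{s<t}$. The target is
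\[
\bar\theta_T=\frac1T\sum_{t\le T}\theta_t,\qquad \theta_t=Y_t(1)-Y_t(0).
\]

A \emph{procedure} consists of a policy and intervals $C_t$ computed from $\Omega_t$, possibly with external randomization. It is an \emph{honest CI} at time $T$ if $\PP(\bar\theta_T\in C_T)\ge1-\alpha$ whenever the subjects are iid, whatever their law. It is an \emph{honest CS} if $\PP(\bar\theta_t\in C_t\text{ for all }t)\ge1-\alpha$ for all such laws. Throughout, $\alpha\le1/20$ and $L=\log(1/\alpha)$.

\begin{remark}
Our lower bounds use only honesty. The intervals of Theorems~\ref{thm:main}--\ref{thm:learn} satisfy more: they are valid for every sequence of subjects, even if subject $t$ is chosen in response to the past.
\end{remark}

\subsection{Estimating the Running Effect}

\paragraph{Notation:} For a law $P$ of $(X,Y(0),Y(1))$, let $f(a,x)$ and $v(a,x)$ be the conditional mean and variance of $Y(a)$. Put
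\[
\gamma=\E\sqrt{v(0,X)\,v(1,X)},\qquad \bar v=\E[v(0,X)+v(1,X)].
\]
At $x$, we call the arm with the smaller variance \emph{quiet} and the other arm \emph{noisy}, with ties making arm $0$ quiet. Their variances are $v_-(x)\le v_+(x)$. The Neyman policy assigns $a$ with probability proportional to $\sqrt{v(a,x)}$, and uses a fair coin if both variances vanish.

\paragraph{Estimator:} Let $\hat f_{t-1}(a,\cdot)$ be any $[0,1]$-valued predictions built from $\Omega_{t-1}$, with residuals $r_t(a)=Y_t(a)-\hat f_{t-1}(a,X_t)$. The A2IPW estimator \citep{kato2020} is $\hat\theta_T=T^{-1}\sum_{t\le T}h_t$, where
\[
h_t=\sum_{a=0}^1(2a-1)\Big\{\hat f_{t-1}(a,X_t)+\frac{\one[A_t=a]\,r_t(a)}{\pi_t(a)}\Big\}.
\]
Given a base policy $\tilde\pi_t$ and $k_t\ge2$, the \emph{truncated} policy $\pi_t(a)$ is the projection of $\tilde\pi_t(a)$ onto $[1/k_t,1-1/k_t]$. We use the observable quantities
\[
q_t(a)=\frac{\one[A_t=a]\,r_t(a)^2}{\pi_t(a)},\qquad
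\hat S_T=\sum_{t\le T}\sum_a q_t(a),\qquad
V_T=\sum_{t\le T}\sum_a q_t(a)\frac{\pi_t(1-a)}{\pi_t(a)}.
\]
The factor $\pi_t(1-a)$ is a finite-population correction: an outcome that was almost certain to be observed contributes almost no uncertainty. Let $\tilde V_T$ be defined like $V_T$, with the last ratio replaced by $\tilde\pi_t(1-a)/\tilde\pi_t(a)$ and with $0\cdot\infty=0$.

\subsection{Optimal Fixed-Time Confidence Intervals}

Define
\[
w^*(P,T)=\sqrt{\frac{\gamma L}{T}}+\Big(\frac{\bar vL^2}{T^2}\Big)^{1/3}+\frac LT .
\]

\begin{theorem}[Optimal Width]\label{thm:main}
There are universal constants $0<c<C$ such that the following hold for every law $P$, every $\alpha\le1/20$ and every $T\ge L$.
\begin{enumerate}
\item[(a)] Every honest CI, under any policy, satisfies $\PP_P(|C_T|\ge c\,w^*(P,T))\ge1/20$.
\item[(b)] Some honest CI satisfies $\E_P|C_T|\le C\,w^*(P,T)$. Its policy is the Neyman policy of $P$ truncated at $k=2+(T\bar v/L)^{1/3}$.
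\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Part (a) holds at each $P$ separately. It involves no supremum over a neighborhood and no overlap or smoothness condition, and it applies to procedures designed with $P$ in mind.

For comparison, the semiparametric variance bound for the ATE under the best design is $\bar v+2\gamma+\mathrm{Var}(f(1,X)-f(0,X))$ \citep{hahn2011}. This is small only when both arms are predictable. The quantity $\gamma$ vanishes as soon as one arm is predictable at each $x$, and that arm may vary with $x$. The two results are compatible because $\bar\theta_T$ concerns only the enrolled subjects, and typically differs from the ATE by order $T^{-1/2}$.

\section{Anytime-Valid Inference for the Running Effect}

The procedure of Theorem~\ref{thm:main} is tuned to $T$ and $P$. We first remove the dependence on $T$, and then the dependence on $P$.

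\subsection{Corrected Empirical Bernstein Confidence Sequences}

Fix $\eta\in(0,1]$ and put
\[
\ell_t=\log\frac{2}{\alpha\eta}+(1+\eta)\log\frac{5\log(et)}{\eta},\qquad
w_t=\frac{2(1+\eta)}{t}\Big(\sqrt{\ell_tV_t}+\ell_tk_t\Big).
\]

\begin{theorem}[Corrected Empirical Bernstein CS]\label{thm:cs}
Let $k_t\in[2,4t]$ be nondecreasing and determined by $\Omega_{t-1}$, and suppose that $\pi_t(a)\ge1/k_t$ for both arms. For every sequence of subjects,
\[
\PP\big(|\hat\theta_t-\bar\theta_t|\le w_t\text{ for all }t\big)\ge1-\alpha .
\]
\end{theorem}

The proof is in Appendix~\ref{app:cs}. It rests on a finite-population version of an inequality of \citet{fan2015}, combined with stitching as in \citet{howard2021}.

\subsection{Cube-Root Truncation}

We propose the truncation level
\begin{equation}\label{eq:k}
k_t=2+(\hat S_{t-1}/L)^{1/3}.
\end{equation}

\begin{theorem}[Cube-Root Truncation]\label{thm:trunc}
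Truncate any base policy at \eqref{eq:k}, and use any predictions. Then Theorem~\ref{thm:cs} applies, and on every sample path
\[
w_T\le\frac{2(1+\eta)}{T}\Big\{\sqrt{\ell_T\tilde V_T}+3\ell_T\big(1+(\hat S_T/L)^{1/3}\big)\Big\}\qquad\text{for all }T.
\]
If $\hat f=f$ and the base policy is the Neyman policy of $P$, then $\E_Pw_T\le C(\ell_T/L)\,w^*(P,T)$ for all $T$, with $C$ universal.
\end{theorem}

The proof is in Appendix~\ref{app:design}. For fixed $\eta$, the factor $\ell_T/L$ is $O(1+\log\log(eT)/L)$. Thus a single truncation rule is nearly optimal at all sample sizes at once.

\subsection{Learning the Design}

Give each subject a stratum label $j_t\in\{1,\dots,J\}$, determined by $X_t$ and $\Omega_{t-1}$. Let $\hat S_t(a,j)=\sum_{s\le t}\one[j_s=j]\,q_s(a)$. We use the base policy
\begin{equation}\label{eq:policy}
\tilde\pi_t(a)\ \propto\ \sqrt{\hat S_{t-1}(a,j_t)+k_t/\eta},
\end{equation}
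truncated at \eqref{eq:k}. This is the regularized square-root rule of \citet{borsos2018}, with a regularizer that follows the data.

\begin{theorem}[Adaptive Design]\label{thm:learn}
Fix any sequence of subjects and use the design \eqref{eq:k}--\eqref{eq:policy} in either of the following ways.
\begin{enumerate}
\item[(a)] The predictions are arbitrary. Put $S_T(a,j)=\E\sum_{t\le T}\one[j_t=j]\,r_t(a)^2$.
\item[(b)] The label $j_t$ is a function of $X_t$. The prediction for arm $a$ is the mean of its past observations in that stratum, weighted by $1/\pi_s(a)$, or $1/2$ if there are none. Put $S_T(a,j)=\min_{y}\sum_{t\le T}\one[j_t=j](Y_t(a)-y)^2$.
\end{enumerate}
Let $S_T=\sum_{a,j}S_T(a,j)$. With $C$ universal, for all $T$,
\[
\E w_T\le\frac{(1+\eta)^2}{T}\sqrt{8\ell_T\sum_j\sqrt{S_T(0,j)S_T(1,j)}}
+\frac{CJ}{\sqrt\eta}\,\frac{\ell_T}{T}\big(1+(S_T/L)^{1/3}\big).
\]
In particular, if $\mathcal X=\{1,\dots,J\}$ and $j_t=X_t$, procedure (b) satisfies $\E_Pw_T\le C'J\eta^{-1/2}(\ell_T/L)\,w^*(P,T)$ for every $P$ and $T$, with $C'$ universal.
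\end{theorem}

The proof is in Appendix~\ref{app:design}. No stationarity or lower bound on the residuals is assumed. With $J=1$, the leading term in (a) depends on the product of the two prediction errors, so a good model for either arm is enough. Its constant corresponds to Neyman's variance bound at the best allocation in hindsight, which \citet{dai2023} use for an asymptotic fixed-time interval.

\subsection{Optimal Time-Uniform Rates}

Call a deterministic sequence $(u_t)$ \emph{attainable at $P$} if some honest CS, under some policy, satisfies
\[
\PP_P\big(C_t\subseteq[\bar\theta_t-u_t,\ \bar\theta_t+u_t]\big)\to1 .
\]
Let $f_-(x)$ be the mean of the quiet arm, and define
\[
d(x)=\max\{f_-(x),1-f_-(x)\},\qquad \kappa=\E[v_+(X)\,d(X)].
\]
The number $d(x)$ is the largest possible error of the prediction $f_-(x)$.

\begin{theorem}[Time-Uniform Trichotomy]\label{thm:sharp}
Let $P$ be any law.
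\begin{enumerate}
\item[(a)] If $\gamma>0$, then $c\sqrt{\log\log t/t}$ is attainable for large $c$ and not for small $c>0$.
\item[(b)] If $\gamma=0<\bar v$, then $c\,(\log\log t/t^2)^{1/3}$ is attainable when $c^3>2\kappa L$ and is not attainable when $c^3<2\kappa L$.
\item[(c)] If $\bar v=0$, then $cL/t$ is attainable for large $c$ and not for small $c>0$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:sharp}. For the usual CSs, $\alpha$ disappears from the leading constant as $t\to\infty$. In case (b) it does not. Of the two factors of $L$ in the middle term of $w^*$, one comes from the missing noisy outcomes, and time-uniformity turns it into $\log\log t$. The other comes from checking the quiet arm, and it is unchanged.

\section{Examples}

\subsection{Bernoulli Outcomes}

Suppose that there are no covariates and that the success probabilities are $p_0\le p_1\le1/2$. By Theorem~\ref{thm:main}, the optimal width is of order
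\[
(p_0p_1)^{1/4}\sqrt{L/T}+(p_1L^2/T^2)^{1/3}+L/T .
\]
The first term improves on the familiar $\sqrt{p_1L/T}$ by a factor $(p_0/p_1)^{1/4}$. This gain keeps growing as $p_0$ falls, until $p_0$ is as small as the second term. Theorem~\ref{thm:learn} attains this width, up to the factor $\ell_T/L$, without knowing which arm is the rare one.

\subsection{Effect of the Truncation Schedule}

\begin{corollary}\label{cor:beta}
Fix $\alpha$ and a law $P$ with $\gamma=0<\bar v$. As $T\to\infty$, the expected width of any honest CI is at least of order
\begin{enumerate}
\item[(a)] $T^{-1/2}$, if its propensity scores are bounded away from $0$ and $1$;
\item[(b)] $T^{-(1+\beta)/2}+T^{\beta-1}$, if it uses the Neyman policy truncated at $k_t=2\vee t^\beta$, where $0<\beta<1$.
\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{app:cor}. Every exponent other than $\beta=1/3$ loses a power of $T$, however the data are analyzed. For $\beta>1/3$ the variance of $\hat\theta_T-\bar\theta_T$, with $\hat f=f$, keeps improving while valid intervals get wider. Minimizing variance can therefore be the wrong design objective for inference.

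\section{Conclusion}

We have determined how narrow a valid interval for the running effect can be when the design and the analysis are chosen together. The answer contains a $T^{-2/3}$ term, and it calls for truncation at the cube root of the accumulated squared residuals.

Some questions remain. The constants in Theorem~\ref{thm:main} are not optimized, and we have not studied practical performance by simulation. When $\gamma>0$, the variance bounds of \citet{aronow2014} suggest that the leading constant of Theorem~\ref{thm:learn} can be lowered. We do not claim that its dependence on $J$ is optimal. Finally, the CS that attains the sharp constant in Theorem~\ref{thm:sharp} is honest for all laws but tuned to one, and our bound for the untuned CS has a higher power of $\log\log T$.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Roadmap and Notation}

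We work with totals: $\Theta_t=t\bar\theta_t$ and $I_t=tC_t$. A \emph{miss} at time $t$ is the event $\Theta_t\notin I_t$. The total variance of the missing outcomes is
\[
N_t=\sum_{s\le t}v(1-A_s,X_s).
\]
The lower bound splits on $N_T$. If $N_T$ is large, the missing outcomes are too noisy for a narrow interval. If $N_T$ is small, the quiet arm has been sampled too rarely to detect a change in its law.

Let $P_{a,x}$ be the conditional law of $Y(a)$ given $X=x$. The observed data depend on $P$ only through these laws and the law of $X$. For the lower bound we may therefore assume that $Y(0)$ and $Y(1)$ are independent given $X$. Put $K=L/50$, so that $K>1/20$ and
\[
2\sqrt{\alpha e^K}=2\alpha^{0.49}\le0.461 .
\]
We also use Chebyshev's inequality in the following form. If $D$ is a sum of independent $[0,1]$-valued variables, then
\begin{equation}\label{eq:cheb}
\PP(D<\E D/2)\le4/\E D .
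\end{equation}

The next two lemmas are proved in Appendix~\ref{app:aux}.

\begin{lemma}[Exponential Inequality]\label{lem:exp}
(a) Let $B\sim\mathrm{Bernoulli}(p)$ with $p\ge1/k$, let $|r|\le1$, and let $0<\lambda<1/k$. Then
\[
\E\exp\Big\{\lambda\Big(\frac Bp-1\Big)r-\frac{\lambda^2}{2(1-\lambda k)}\,\frac{B(1-p)r^2}{p^2}\Big\}\le1 .
\]
(b) Let $k_t$ be nondecreasing and determined by $\Omega_{t-1}$, with $\pi_t(a)\ge1/k_t$. Fix $b>0$ and $\delta\in(0,1)$. For any sequence of subjects, with probability at least $1-\delta$,
\[
t\,|\hat\theta_t-\bar\theta_t|\le b\log\frac2\delta+\frac{V_t}{b-2k_t}\qquad\text{for all $t$ with }2k_t<b .
\]
\end{lemma}

\begin{lemma}[Two Completions of the Data]\label{lem:two}
Consider an honest CI. Let $Q^+$ and $Q^-$ be laws with the same covariate distribution as $P$ and with conditionally independent outcomes, whose conditional laws satisfy $P_{a,x}\ll Q^\pm_{a,x}$.

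Generate $\Omega_T$ under $P$. Then, independently over $t$, fill in the missing outcome of subject $t$ twice, using laws $R_t^\pm\ll Q^\pm_{1-A_t,X_t}$ determined by $(\Omega_{t-1},X_t,A_t)$. Suppose that the two draws are coupled so that the resulting effects satisfy $\theta_t^+\ge\theta_t^-$, and put $g_t=\E[\theta_t^+-\theta_t^-\mid\Omega_T]$. Let $E$ be an event determined by $\Omega_T$ on which $\sum_tg_t\ge2w$ and, for both signs,
\[
\sum_{t\le T}\Big\{\chi^2\big(P_{A_t,X_t}\,\|\,Q^\pm_{A_t,X_t}\big)+\chi^2\big(R_t^\pm\,\|\,Q^\pm_{1-A_t,X_t}\big)\Big\}\le K .
\]
Then $\PP_P(E,\ |I_T|<w)\le0.461+2/w$.
\end{lemma}

We call the displayed sum the \emph{cost}. We will perturb a law $\nu$ on $[0,1]$, with mean $f$ and variance $v$, in two ways.
\begin{itemize}
\item \emph{Tilting} by $\tau\le1/2$ gives $d\nu^\pm=(1\pm\tau(y-f))\,d\nu$. The two means differ by $2\tau v$. Also $\chi^2(\nu^\pm\|\nu)=\tau^2v$ and $\chi^2(\nu\|\nu^\pm)\le2\tau^2v$.
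\item \emph{Contamination} by $p\le1/2$ gives $\nu^+=(1-p)\nu+p\delta_1$ and $\nu^-=(1-p)\nu+p\delta_0$. The two means differ by $p$, and $\chi^2(\nu\|\nu^\pm)\le p/(1-p)\le2p$.
\end{itemize}
In both cases $\nu^+$ stochastically dominates $\nu^-$. We swap the signs when perturbing arm $0$, so that the coupling required by Lemma~\ref{lem:two} exists.

\subsection{Lower Bound}

\paragraph{Step 1: large missing variance.} Let $w\ge\max\{K,200\}$, and put $u=K/(2w)\le1/2$ and $N^*=2w^2/K$. Then $uN^*=w$ and $2u^2N^*=K$.

Take $Q^\pm=P$. Obtain $R_t^\pm$ by tilting $P_{1-A_t,X_t}$ by $u$ if $N_{t-1}<N^*$, and leave this law unchanged otherwise. On $\{N_T\ge N^*\}$, the tilted laws have total variance between $N^*$ and $N^*+1/4\le2N^*$. So the cost is at most $K$ and $\sum_tg_t\ge2w$. Lemma~\ref{lem:two} gives
\begin{equation}\label{eq:large}
\PP_P\big(|I_T|<w,\ N_T\ge2w^2/K\big)\le0.461+2/w .
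\end{equation}

\paragraph{Step 2: small missing variance.} Now take
\[
w=\max\big\{(K\gamma T/48)^{1/2},\ (K^2\bar vT/192)^{1/3}\big\},
\]
suppose that $w\ge\max\{K,200\}$, and define $u$ and $N^*$ as in Step 1. Construct $Q^\pm$ by perturbing only the quiet arm. If $v_-(x)>4u^2v_+(x)$, tilt it by $u\sqrt{v_+(x)/v_-(x)}$. Otherwise contaminate it by $u^2v_+(x)$. Let $R_t^\pm=Q^\pm_{1-A_t,X_t}$.

Assigning the quiet arm at $x$ costs at most $2u^2v_+(x)$, and assigning the noisy arm costs nothing. Hence the total cost is at most $2u^2N_T$, which is below $K$ on $\{N_T<N^*\}$.

The gap $g(x)$ between the two perturbed means is $2u\sqrt{v_-v_+}$ in the first case and $u^2v_+$ in the second. In both cases
\[
\tfrac13\big(u\sqrt{v_-v_+}+u^2v_+\big)\le g\le2uv_+ .
\]
Since $\E v_+(X)\ge\bar v/2$, the lower inequality and the choice of $w$ give
\[
T\,\E g(X)\ge\frac{K\gamma T}{6w}+\frac{K^2\bar vT}{24w^2}\ge8w .
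\]
By \eqref{eq:cheb}, $\sum_tg(X_t)\ge4w$ except with probability $1/(2w)$. We have $g_t=g(X_t)$ when the noisy arm is assigned, and $g_t=0$ otherwise. The upper inequality therefore gives
\[
\sum_tg_t\ge\sum_tg(X_t)-2uN_T\ge2w
\]
whenever $\sum_tg(X_t)\ge4w$ and $N_T<N^*$. Lemma~\ref{lem:two} yields $\PP_P(|I_T|<w,\ N_T<N^*)\le0.461+2.5/w$. Adding \eqref{eq:large},
\begin{equation}\label{eq:both}
\PP_P(|I_T|<w)\le0.922+4.5/200<19/20 .
\end{equation}

\paragraph{Step 3: the term $L/T$.} We claim that
\begin{equation}\label{eq:floor}
\PP_P(|I_T|\ge K/1600)\ge1/2 .
\end{equation}
If $K\ge800$, contaminate both arms by $K/(2T)$ and let $R_t^\pm=Q^\pm_{1-A_t,X_t}$. The cost is at most $K$ and $\sum_tg_t=K/2$. Lemma~\ref{lem:two} with $w=K/4$ proves \eqref{eq:floor}.

If $K<800$, let $Q$ replace each potential outcome, independently with probability $p$, by a uniform variable on $[0,1]$. Choose $p$ so that $(1-p)^T=1/2$. With probability $1/4$, no observed outcome and at least one missing outcome is replaced. Given this event, $\Omega_T$ has its law under $P$, and $\Theta_T$ has a density bounded by $1$ conditionally on $\Omega_T$. Honesty under $Q$ gives
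\[
\alpha\ge\tfrac14\cdot\tfrac12\,\PP_P(|I_T|<1/2).
\]
So $\PP_P(|I_T|<1/2)\le2/5$, which again proves \eqref{eq:floor}.

\paragraph{Conclusion.} With $w$ as in Step 2, $Tw^*(P,T)$ is at most a universal multiple of $w+K$. If $w\ge\max\{K,200\}$, part (a) follows from \eqref{eq:both}. Otherwise $w\le4000K$, and it follows from \eqref{eq:floor}. \qed

\subsection{Upper Bound}

Truncation at $k\ge2$ can raise an odds ratio only as far as $1/(k-1)$. Thus
\begin{equation}\label{eq:odds}
\frac{\pi_t(1-a)}{\pi_t(a)}\le\frac{\tilde\pi_t(1-a)}{\tilde\pi_t(a)}+\frac2{k}.
\end{equation}
Take $\hat f=f$ and the policy in part (b). Then $\E_P\tilde V_T=2T\gamma$ and $\E_P\hat S_T=T\bar v$, so $\E_PV_T\le\bar V:=2T\gamma+2T\bar v/k$. Lemma~\ref{lem:exp}(b), with $\delta=\alpha$ and $b=3k+\sqrt{\bar V/L}$, gives an interval that is valid for every sequence of subjects. As $\log(2/\alpha)\le2L$, its expected half-width is at most $(6kL+3\sqrt{L\bar V})/T$. Finally,
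\[
kL=2L+(T\bar vL^2)^{1/3},\qquad \sqrt{L\bar V}\le\sqrt{2T\gamma L}+\sqrt2\,(T\bar vL^2)^{1/3}.
\]
This proves part (b). \qed

\subsection{Proof of Corollary~\ref{cor:beta}}\label{app:cor}

In case (a), $N_T$ exceeds a positive multiple of $T$ with probability tending to one. Apply \eqref{eq:large} with $w$ a small multiple of $\sqrt T$.

In case (b), $N_T/T^{1-\beta}$ converges in probability to a positive constant. Applying \eqref{eq:large} with $w$ a small multiple of $T^{(1-\beta)/2}$ gives the first term. For the second, let $w=cT^\beta$ and $z=6w/(T\bar v)$. Contaminate the quiet arm by $zv_+(x)$ and take $R_t^\pm=Q^\pm_{1-A_t,X_t}$. For small $c$, with probability tending to one, the cost is at most $2zN_T\le K$ and
\[
\sum_tg_t=z\sum_tv_+(X_t)-zN_T\ge2w .
\]
Lemma~\ref{lem:two} then gives $\PP_P(|I_T|\ge w)\ge1/2$ for large $T$. \qed

\section{Auxiliary Lemmas and Proofs}\label{app:aux}

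\subsection{Proof of Lemma~\ref{lem:exp}}

(a) Let $x=\lambda r/p$, so that $|x|\le\lambda k<1$. Let $\psi(u)=-\log(1-u)-u$, which satisfies $u^2/2\le\psi(u)\le u^2/(2(1-u))$ on $[0,1)$. By the upper inequality, the expectation is at most
\[
(1-p)e^{-px}+p\,e^{(1-p)(x-\psi(|x|))}.
\]
For $x=-u\le0$, this equals $(1-p)e^{pu}+p(1-u)^{1-p}$. That function is $1$ at $u=0$, and its derivative is $p(1-p)\{e^{pu}-(1-u)^{-p}\}\le0$.

For $x\ge0$, it is at most $(1-p)e^{-px}+pe^{(1-p)(x-x^2/2)}$. That function is $1$ at $x=0$, and its derivative is
\[
p(1-p)\big\{(1-x)e^{(1-p)(x-x^2/2)}-e^{-px}\big\}\le0,
\]
because $1-x\le e^{-x}$.

(b) We have
\begin{equation}\label{eq:error}
h_t-\theta_t=\sum_a(2a-1)\Big(\frac{\one[A_t=a]}{\pi_t(a)}-1\Big)r_t(a).
\end{equation}
Condition on everything before $A_t$ is drawn, including both potential outcomes of subject $t$, and suppose that $2k_t<b$. Apply (a) to each arm with $\lambda=2/b$. The Cauchy--Schwarz inequality shows that, for either sign,
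\[
\exp\Big\{\pm\frac{h_t-\theta_t}{b}-\frac{V_t-V_{t-1}}{b(b-2k_t)}\Big\}
\]
has conditional mean at most one. The running product of these factors, set to zero once $2k_t\ge b$, is a nonnegative supermartingale. By Ville's inequality it stays below $2/\delta$ with probability at least $1-\delta/2$. Take logarithms, use $k_s\le k_t$ for $s\le t$, and combine the two signs. \qed

\subsection{Proof of Lemma~\ref{lem:two}}

Fix a sign. Let $\mathcal L_t$ be the likelihood ratio of the first $t$ completed records relative to the experiment under $Q^\pm$. The covariate and assignment factors cancel, so $\mathcal L_t/\mathcal L_{t-1}$ is a product of one density ratio for each outcome. Under $Q^\pm$, these two ratios are independent given the past, $X_t$ and $A_t$. Each has second moment $1+\chi^2\le e^{\chi^2}$, with the corresponding divergence from the cost. Hence $\mathcal L_t^2\exp(-\text{cost up to }t)$ is a supermartingale under $Q^\pm$, and $\E_{Q^\pm}[\mathcal L_T^2\one_E]\le e^K$.

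Write $\Theta_T^\pm=\sum_t\theta_t^\pm$. By Cauchy--Schwarz and honesty under $Q^\pm$,
\[
\PP(E,\ \Theta_T^\pm\notin I_T)\le\sqrt{\alpha e^K}.
\]
If $I_T$ contains both totals and $|I_T|<w$, then $\Theta_T^+-\Theta_T^-<w$. Given $\Omega_T$, this difference is a sum of independent $[0,1]$-valued variables, and on $E$ its mean is at least $2w$. By \eqref{eq:cheb}, it falls below $w$ with probability at most $2/w$. \qed

\section{Proof of Theorem~\ref{thm:cs}}\label{app:cs}

For each $j\ge1$, apply Lemma~\ref{lem:exp}(b) with
\[
b_j=4(1+\eta)^j,\qquad \delta_j=\alpha\{j^{-\eta}-(j+1)^{-\eta}\}\ge\alpha\eta(j+1)^{-1-\eta}.
\]
All these bounds hold together with probability at least $1-\alpha$.

Given $t$, let $b^*=2k_t+\sqrt{V_t/\ell_t}\ge4$, and choose $j\ge1$ with $b^*<b_j\le(1+\eta)b^*$. Since $V_t\le tk_t^2$ and $k_t\le4t$, we have $b^*\le12t^{3/2}$. Using $\log(1+\eta)\ge\eta/2$,
\[
j+1\le2+\frac2\eta\log(3t^{3/2})\le\frac{5\log(et)}\eta .
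\]
Therefore $\log(2/\delta_j)\le\ell_t$, and
\[
t\,|\hat\theta_t-\bar\theta_t|\le(1+\eta)b^*\ell_t+\sqrt{\ell_tV_t}\le tw_t .
\]
\qed

\section{Proofs of Theorems~\ref{thm:trunc} and~\ref{thm:learn}}\label{app:design}

\subsection{Truncation}

The sequence \eqref{eq:k} is nondecreasing, and $\hat S_t-\hat S_{t-1}\le k_t$. Hence $(k_t-2)^3\le(t-1)k_t$, which forces $k_t\le4t$. So Theorem~\ref{thm:cs} applies. Moreover,
\begin{equation}\label{eq:klower}
\hat S_t/L\le(k_t-2)^3+k_t\le k_t^3 .
\end{equation}
By \eqref{eq:odds} and \eqref{eq:klower},
\[
V_T\le\tilde V_T+2\sum_{t\le T}\frac{\hat S_t-\hat S_{t-1}}{k_t}
\le\tilde V_T+2L^{1/3}\int_0^{\hat S_T}s^{-1/3}\,ds
=\tilde V_T+3L(\hat S_T/L)^{2/3}.
\]
Insert this in the definition of $w_T$, and use $L\le\ell_T$ and $k_T\le2+(\hat S_T/L)^{1/3}$. This gives the pathwise bound. For the Neyman policy with $\hat f=f$, we have $\E_P\tilde V_T=2T\gamma$ and $\E_P\hat S_T=T\bar v$, so the last claim follows from Jensen's inequality. \qed

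\subsection{Learning}

\paragraph{The allocation.} At time $t$, write $G_a=\hat S_{t-1}(a,j_t)+k_t/\eta$. Suppose that $A_t=a$, and let $q=q_t(a)\le k_t\le\eta G_a$. Then
\[
\tilde V_t-\tilde V_{t-1}=q\sqrt{G_{1-a}/G_a}\le2\sqrt{1+\eta}\,\Big\{\sqrt{(G_a+q)G_{1-a}}-\sqrt{G_aG_{1-a}}\Big\}.
\]
Sum within each stratum. Since $k_t$ is nondecreasing,
\begin{equation}\label{eq:potential}
\tilde V_T\le2\sqrt{1+\eta}\,\sum_j\prod_{a=0}^1\sqrt{\hat S_T(a,j)+k_T/\eta}.
\end{equation}

\paragraph{The predictions.} We construct nonnegative variables $U(a,j)$ with
\begin{equation}\label{eq:U}
\E U(a,j)=S_T(a,j),\qquad \sqrt{\hat S_T(a,j)}\le\sqrt{U(a,j)}+\sqrt{k_T}.
\end{equation}
In case (a), take $U(a,j)=\hat S_T(a,j)$.

In case (b), list the observations of arm $a$ in stratum $j$ up to time $T$ as $y_1,y_2,\dots$. Let $\omega_i\le k_T$ be their weights, $B_i=\omega_1+\dots+\omega_i$, and $m_i$ the weighted mean of the first $i$, with $B_0=0$ and $m_0=1/2$. Let $y^*$ be the nonrandom minimizer in the definition of $S_T(a,j)$, and put $U(a,j)=\sum_i\omega_i(y_i-y^*)^2$. This has the required mean. The updating formula for a weighted sum of squares gives
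\[
\sum_i\omega_i\frac{B_{i-1}}{B_i}(y_i-m_{i-1})^2=\min_y\sum_i\omega_i(y_i-y)^2\le U(a,j).
\]
Fix $\zeta>0$. If $\omega_i\le\zeta B_{i-1}$, then $B_i/B_{i-1}\le1+\zeta$. The other indices have total weight at most $(1+1/\zeta)k_T$, because this bounds $B_i$ at the last of them. Hence
\[
\hat S_T(a,j)=\sum_i\omega_i(y_i-m_{i-1})^2\le(1+\zeta)U(a,j)+(1+1/\zeta)k_T .
\]
Taking the infimum over $\zeta$ proves \eqref{eq:U}.

\paragraph{Combining the bounds.} Put
\[
U=\sum_{a,j}U(a,j),\qquad G=\sum_j\sqrt{U(0,j)U(1,j)},\qquad \bar k=1+(U/L)^{1/3}.
\]
By \eqref{eq:U}, $\hat S_T\le2U+4Jk_T$. Therefore
\[
k_T\le2+(2U/L)^{1/3}+(4Jk_T)^{1/3}\le2+(2U/L)^{1/3}+(k_T+4\sqrt J)/3,
\]
so $k_T\le5\sqrt J\,\bar k$. Each factor in \eqref{eq:potential} is at most $\sqrt{U(a,j)}+2\sqrt{k_T/\eta}$. Using $U\le L\bar k^3$,
\[
\tilde V_T\le2\sqrt{1+\eta}\,\Big\{G+2\sqrt{2Jk_TU/\eta}+4Jk_T/\eta\Big\}
\le2\sqrt{1+\eta}\,G+CJ^2L\bar k^2/\eta .
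\]
By \eqref{eq:klower}, $(\hat S_T/L)^{1/3}\le k_T$. Theorem~\ref{thm:trunc} now gives, with a new universal constant,
\[
Tw_T\le(1+\eta)^2\sqrt{8\ell_TG}+CJ\eta^{-1/2}\ell_T\bar k .
\]
The right side is concave and nondecreasing in the variables $U(a,j)$, so Jensen's inequality proves the main bound. For iid subjects, condition on the subjects first. Then apply Jensen's inequality again, using $\E_PS_T(a,j)\le T\,P(X=j)\,v(a,j)$. \qed

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

\subsection{An Iterated Logarithm Bound on the Missing Variance}

Write $\Lambda_t=\log\log(t\vee16)$. Let $M_t$ be $\Theta_t$ with each missing outcome replaced by $f(1-A_s,X_s)$, and let $W_t=\Theta_t-M_t$. Let $F$ be the event that a miss ever occurs.

Suppose that the outcomes are conditionally independent given $X$. Then, given all the observed data, $W_t$ is a sum of independent centered variables, bounded by $1$, with total variance $N_t$. We use two classical facts about such a sum $W$ with variance $\sigma^2$.
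\begin{itemize}
\item By the Berry--Esseen theorem, the distribution function of $W/\sigma$ is within $1/\sigma$ of the standard normal one.
\item By Kolmogorov's lower bound \citep[Theorem 5.2.2]{stout1974}, for each $\zeta>0$ we have $\PP(W>x\sigma)\ge e^{-(1+\zeta)x^2/2}$, provided that $x$ is large enough and $x/\sigma$ is small enough in terms of $\zeta$.
\end{itemize}

\begin{lemma}\label{lem:lil}
Suppose that the outcomes are conditionally independent under $P$. Let $\rho_t=(t\Lambda_t)^{1/3}$ or $\rho_t=(t\Lambda_t)^{1/2}$. If $\PP_P(I_t\subseteq[M_t-c\rho_t,M_t+c\rho_t])\to1$, then for every $c'>c$,
\[
\liminf_{t\to\infty}\ \PP_P\Big(F^c,\ N_t\ge\frac{(c'\rho_t)^2}{2\Lambda_t}\Big)=0 .
\]
\end{lemma}

\begin{proof}
Suppose that the limit inferior is $\delta>0$, and fix $c<c_1<c_2<c'$. On $F^c$ we have $|W_t|\le c\rho_t$, except with probability $o(1)$. By the Berry--Esseen bound, $\PP_P(|W_t|\le c\rho_t,\ N_t>\rho_t^2\Lambda_t)\to0$.

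Put $t=j^j$ and $s=(j-1)^{j-1}$. Since $t/s\ge j$ and $\Lambda_t\sim\log j$, we have $\rho_s^2\Lambda_s=o(\rho_t^2/\Lambda_t)$. Let $E_j$ be the event that there is no miss up to time $s$ and that
\[
|W_s|\le c\rho_s,\qquad I_t\subseteq[M_t-c\rho_t,M_t+c\rho_t],\qquad N_t-N_s\ge\frac{(c_2\rho_t)^2}{2\Lambda_t}.
\]
The preceding facts give $\PP_P(E_j)\ge\delta-o(1)$.

Condition on the observed data and on the missing outcomes up to time $s$. These determine $E_j$. Apply Kolmogorov's bound to $W_t-W_s$, with $x=(c_1/c_2)\sqrt{2\Lambda_t}$ and $1+\zeta=(c_2/c_1)^2$. On $E_j$, for large $j$, it shows that $W_t-W_s>c_1\rho_t$ with probability at least $e^{-\Lambda_t}=1/(j\log j)$. In that case $W_t>c\rho_t$, which is a miss.

So for large $j$, the first miss falls in $((j-1)^{j-1},j^j]$ with probability at least $\delta/(2j\log j)$. These events are disjoint, but the bounds have an infinite sum. This is a contradiction.
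\end{proof}

\subsection{Parts (a) and (c)}

For (a), a fair coin gives $V_t\le2t$, so Theorem~\ref{thm:cs} with $k_t=2$ proves attainability. Conversely, suppose that $c\rho_t/t$ is attained, where $\rho_t=\sqrt{t\Lambda_t}$. The process $W_t$ is a martingale with bounded increments, so $W_t/\rho_t\to0$ in probability. Hence $I_t\subseteq[M_t-2c\rho_t,M_t+2c\rho_t]$ with probability tending to one.

This last event concerns only observed data, so we may pass to conditionally independent outcomes. We have $N_t\ge\sum_{s\le t}v_-(X_s)$, and $\E v_-(X)>0$ because $\gamma>0$. Since $\PP(F^c)\ge1-\alpha$, Lemma~\ref{lem:lil} is contradicted if $2c^2<\E v_-(X)$.

For (c), use a fair coin and $\hat f=f$, and apply Lemma~\ref{lem:exp}(b) with $k_t=2$, $b=5$ and $\delta=\alpha$. Under $P$ we have $V_t=0$ and $\hat\theta_t=\bar\theta_t$, which proves attainability. The converse is Theorem~\ref{thm:main}(a).

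\subsection{Part (b): Lower Bound}

From now on $\rho_t=(t\Lambda_t)^{1/3}$. The quiet outcome equals $f_-(X)$ almost surely, so the outcomes are conditionally independent. Suppose that $c\rho_t/t$ is attained with $c^3<2\kappa L$. Choose $c_1>c$ and $L'<L$ with $c_1^3<2\kappa L'$.

\paragraph{Step 1: centering.} Given the observed data, the events $W_t\le8$ and $W_t\ge-8$ each have probability at least $1/4$. This follows from Chebyshev's inequality if $N_t\le16$, and from the Berry--Esseen bound otherwise. So if $I_t\subseteq[\Theta_t-c\rho_t,\Theta_t+c\rho_t]$ has conditional probability above $3/4$, then $I_t$ lies within $c\rho_t+8$ of $M_t$. Therefore
\begin{equation}\label{eq:center}
\PP_P\big(I_t\subseteq[M_t-c_1\rho_t,M_t+c_1\rho_t]\big)\to1 .
\end{equation}

\paragraph{Step 2: the quiet arm must be sampled.} Moving the quiet outcome at $x$ to an endpoint of $[0,1]$ farthest from $f_-(x)$ changes the effect by $+d(x)$ or $-d(x)$. Split $\mathcal X$ accordingly into $\mathcal X^+$ and $\mathcal X^-$. Split $\kappa=\kappa^++\kappa^-$ and $N_t=N_t^++N_t^-$ in the same way. If $\kappa^\pm=0$, then $N_t^\pm=0$ almost surely, and we ignore that sign.

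Fix a sign and a large $t$, and put $u=c_1\rho_t/(t\kappa^\pm)$, which tends to zero. Flag each subject independently with probability $uv_+(X_s)\one[X_s\in\mathcal X^\pm]$, and move the quiet outcome of each flagged subject to the far endpoint. This defines an iid law $Q$.

Run the experiments under $P$ and $Q$ with the same randomness. They yield the same data until a flagged subject is assigned the quiet arm. Given the experiment under $P$, the probability that this has not happened by time $t$ is at least $\exp\{-uN_t^\pm/(1-u)\}$. The two values of $\Theta_t$ differ in absolute value by a sum of $t$ iid $[0,1]$-valued terms with total mean $c_1\rho_t$. This sum exceeds $c\rho_t$ with probability tending to one. So, outside an event of probability $o(1)$, agreement of the data up to time $t$ implies a miss under $Q$.

Let $F_n$ be the event of a miss by a fixed time $n$ in the experiment under $P$. With probability tending to one, none of the first $n$ subjects is flagged, and then $F_n$ also implies a miss under $Q$. Honesty under $Q$, together with $\sup_{z\ge0}|e^{-z/(1-u)}-e^{-z}|\to0$, gives
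\[
\E_P\Big[\one_{F_n^c}\exp\Big\{-\frac{c_1\rho_tN_t^\pm}{t\kappa^\pm}\Big\}\Big]\le\alpha-\PP_P(F_n)+o(1)\le\alpha\,\PP_P(F_n^c)+o(1).
\]
Average over the two signs with weights $\kappa^\pm/\kappa$. By convexity of the exponential, the same bound holds with $N_t/\kappa$ in place of $N_t^\pm/\kappa^\pm$. Markov's inequality then gives
\[
\liminf_{t\to\infty}\ \PP_P\Big(F_n^c,\ N_t\ge\frac{\kappa L't}{c_1\rho_t}\Big)\ge(1-e^{L'-L})(1-\alpha)>0 .
\]
Since $\PP_P(F\setminus F_n)\to0$, this remains true with $F^c$ in place of $F_n^c$.

\paragraph{Step 3: contradiction.} The threshold above equals $(c'\rho_t)^2/(2\Lambda_t)$, where $(c')^2=2\kappa L'/c_1>c_1^2$. In view of \eqref{eq:center}, this contradicts Lemma~\ref{lem:lil}.

\subsection{Part (b): Upper Bound}

The error has two parts, one from each arm. Each can be as large as the claimed radius, but for a given law they are large at different times. This is why the radius need only cover the larger of the two.

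\paragraph{Construction.} Let $(2\kappa L)^{1/3}<c_0<c_1<c$. Put $L'=c_0^3/(2\kappa)>L$ and $\delta=(\alpha-e^{-L'})/3$. Choose $\zeta>0$ with $(1+\zeta)(1+2\zeta)c_0<c_1$. Let
\[
\varepsilon_t=\min\Big\{\frac12,\frac{2L'}{3c_0\rho_t}\Big\},\qquad n_t=\sum_{s\le t}\varepsilon_s .
\]
Since $\sum_{s\le t}1/\rho_s\sim3t/(2\rho_t)$,
\begin{equation}\label{eq:balance}
L't/n_t\sim c_0\rho_t,\qquad \sqrt{2\kappa n_t\Lambda_t}\sim c_0\rho_t .
\end{equation}

The functions $f$ and $d$, and the labels quiet and noisy, are those of $P$ throughout, whatever the true law. Use $\hat f=f$, and assign the quiet arm with probability $\varepsilon_td(X_t)$. Let $B_t$ indicate that the noisy arm is assigned, let $p_t\ge1/2$ be the probability of this, and let $r_t$ be the noisy arm's residual. Put
\[
U_t=\sum_{s\le t}B_s(1-p_s)r_s^2/p_s^2 .
\]
Call time $t$ \emph{clean} if $t\ge t_0$, every quiet outcome observed so far equals its prediction, and $U_t\le(1+\zeta)\kappa n_t$. The constant $t_0$ is chosen below. Report $\hat\theta_t\pm c_1\rho_t/t$ at clean times, and $[-1,1]$ otherwise.

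\paragraph{Behavior under $P$.} Let $Z_t$ be the sum up to time $t$ of the noisy-arm terms in \eqref{eq:error}. Under $P$ all quiet residuals vanish, and $U_t/n_t\to\kappa$ in probability. So time $t$ is clean with probability tending to one. Also $t(\hat\theta_t-\bar\theta_t)=Z_t$ has mean zero and variance asymptotic to $\kappa n_t=o(\rho_t^2)$. Thus the procedure attains $c\rho_t/t$, provided that it is honest.

\paragraph{Honesty.} Let the subjects be iid with any law $Q$. Let $H_t$ be the sum of $d(X_s)$ over those $s\le t$ whose quiet residual is nonzero, and let $\mu=\E_QH_1$. By \eqref{eq:error}, at clean times
\[
t\,|\hat\theta_t-\bar\theta_t|\le|Z_t|+H_t .
\]
Subject $s$ reveals a nonzero quiet residual with probability $\varepsilon_s\mu$, independently over $s$. Let $t^*=\sup\{t:\mu n_t<L'\}$, which is infinite if $\mu=0$. Except with probability $e^{-L'}$, every clean time satisfies $t\le t^*$.

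By Lemma~\ref{lem:exp}(a) with $k=2$ and Ville's inequality, for any $b>2$ and $\delta'\in(0,1)$, with probability at least $1-\delta'$,
\begin{equation}\label{eq:Z}
|Z_t|\le b\log\frac2{\delta'}+\frac{U_t}{2(b-2)}\qquad\text{for all }t .
\end{equation}
Each of the following three statements fails with probability at most $\delta$. The constants $C$ and $t_0$, and all $o(1)$ terms below, do not depend on $Q$.
\begin{enumerate}
\item[(i)] \emph{$H_t\le(1+\zeta)\mu t+C$ for all $t$.} Apply Ville's inequality to $\exp\{\lambda H_t-(e^\lambda-1)\mu t\}$, with $\lambda>0$ so small that $e^\lambda-1\le(1+\zeta)\lambda$.
\item[(ii)] \emph{$|Z_t|\le(1+\zeta)^2c_0\rho_t$ at all clean times.} Let $t_j=\lceil(1+\zeta)^j\rceil$. Take $\delta_j\propto j^{-1-\zeta}$ with sum $\delta$, so that $l_j=\log(2/\delta_j)\sim(1+\zeta)\Lambda_{t_j}$. Apply \eqref{eq:Z} with $\delta'=\delta_j$ and $b=2+\{(1+\zeta)\kappa n_{t_j}/(2l_j)\}^{1/2}$. For clean $t\in(t_{j-1},t_j]$, this and \eqref{eq:balance} give
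\[
|Z_t|\le2l_j+\sqrt{2(1+\zeta)\kappa n_{t_j}l_j}\le\big((1+\zeta)^{4/3}+o(1)\big)c_0\rho_t,
\]
which suffices when $t_0$ is large.
\item[(iii)] \emph{If $t^*<\infty$, then $|Z_t|\le C(1+\sqrt{n_{t^*}})$ at all clean times $t\le t^*$.} Apply \eqref{eq:Z} with $\delta'=\delta$ and $b=2+\sqrt{n_{t^*}}$.
\end{enumerate}

The total failure probability is at most $e^{-L'}+3\delta=\alpha$. Outside these events, consider a clean time $t$, which must satisfy $t\le t^*$.

If $\mu=0$ or $n_t\le\zeta n_{t^*}$, then $\mu t\le\zeta L't/n_t$. By (i), (ii) and \eqref{eq:balance},
\[
|Z_t|+H_t\le\big((1+\zeta)(1+2\zeta)+o(1)\big)c_0\rho_t .
\]
Otherwise (iii) gives $|Z_t|\le C(1+\sqrt{n_t/\zeta})=o(\rho_t)$, while $\mu t\le L't/n_t$. Hence
\[
|Z_t|+H_t\le(1+\zeta+o(1))\,c_0\rho_t .
\]
For $t_0$ large enough, both bounds are below $c_1\rho_t$. The CS is therefore honest. \qed

\end{document}
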